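# Super learning under delayed entry

Claude

*Autonomous unpublished manuscript*

# – without a censoring library the optimal exponent is an inverse tower

**Abstract**

The state learner selects event history models with the help of an additional library of censoring models. We determine what such a library is worth when subjects also enter late. A multi-state process is observed only during a window. Given baseline covariates, the window is independent of the process and covers each time point with probability at least $c$. Learners predict the absolute risk from the current state and are judged by their expected maximal squared error over the prediction times. Without a censoring library, we construct a super learner whose error is at most a constant times $(\text{oracle error}+\log(\text{library size})/n)^\gamma$, where $2/\gamma$ is a tower of twos of height $\lceil 1/c\rceil+2$. For $c\le 1/9$ and a sufficiently large fixed state space, no procedure can guarantee a height below $\lfloor 1/c\rfloor-9$. This holds even for a Markov process and two candidates, one of which is exactly correct. In contrast, the exponent is one if some learner in a censoring library underestimates no increment of the cumulative censoring hazard by more than $c/8$. That learner need not be consistent.

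## 1 Introduction

Super learning uses hold-out data to choose from a library of prediction algorithms [van der Laan et al., 2007]. With complete data, the selected learner has nearly the same error as the best learner, up to a term of order $\log(\text{library size})/n$ [van der Vaart et al., 2006]. With censored data, the usual guarantees involve a model for the censoring. This model may be fixed in advance [Keles et al., 2004], or taken from a library of its own, as in the state learner of Munch and Gerds [2023]. Their oracle inequality concerns the distribution of the censored data. They leave open what can be guaranteed for risk predictions in the uncensored population.

We ask how much the censoring library contributes to a guarantee of the latter kind. We study this for multi-state data with delayed entry, as they arise when age is the time scale of a cohort. Let $c$ be a lower bound on the conditional probability that a given time lies in a subject's observation window. Small values are common: if subjects are followed for five years and predictions span sixty, then $c\le1/12$. Possibly no subject is followed from start to end, and a long-term prediction must then be checked by a relay of different subjects.

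In this article we show that, without a censoring library, the best possible exponent in an oracle inequality is the reciprocal of

$$2^{2^{\cdot^{\cdot^{\cdot^{2}}}}}\qquad\text{with } 1/c+O(1)\text{ twos}.$$

This is a worst-case statement over finite state spaces, libraries and distributions, for the error measure in equation (2) below. One half of it is positive. For every $c>0$, a polynomial rate is attainable with no model for entry or censoring, uniformly in the number of states and transitions. The other half shows that this rate cannot be made useful. At $c=1/12$, the worst-case error of choosing between two predictors, one of them exact, is at least a constant times $(\log n)^{-2}$ for all $2\le n\le10^{50000}$. A crude censoring learner is enough to restore the exponent one.

The tower comes from the relay. A disagreement between two predictors vanishes when the outcome is revealed, and a validation procedure tries to detect the resulting drift. Each late entrant can be made indistinguishable from the members of an exponentially larger group, which conceals an exponentially larger drift. About $1/c$ such handovers are possible. To our knowledge, neither the upper nor the lower bound has been obtained before.

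Section 2 describes the data, and Section 3 formulates the selection problem. Section 4 defines our procedure, the residual learner. Section 5 states the main results, and Section 6 gives a consequence for targeted learning. Section 7 discusses earlier work and limitations. The proofs are in Appendices A and B.

## 2 Notation and framework

Let $X$ be a vector of baseline covariates with distribution $H$. Let $\eta$ be a right-continuous process on $[0,\tau]$ with finitely many jumps and a finite state space. The process starts in a fixed transient state. There are two absorbing states, called cause 1 and cause 2. Let $T$ be the time of absorption, with $T=\infty$ if there is none, and let $Y$ indicate absorption by cause 1 in $[0,\tau]$. We write $\Pr$ and $E$ for probability and expectation in the population. The target is the right-continuous version of the absolute risk process

$$\mu_t=E[Y\mid X,\ \eta(s),\,s\le t].$$

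Each subject has an entry time $L$ and a censoring time $C$, where $0\le L<C\le\tau$. For a known $c\in(0,1]$, we let $\mathcal P_c$ be the set of population distributions under which

$$(L,C)\perp\!\!\!\perp\eta\mid X,\qquad \Pr(L<t\le C\mid X)\ge c\quad\text{for all }t\in(0,\tau]. \tag{1}$$

A subject can be sampled only if $L<T$. We then observe

$$O=\big(X,\ L,\ T\wedge C,\ \{\eta(t):L\le t\le T\wedge C\}\big).$$

In particular, the history before entry is not recorded. We write $P[g]=E[g\mid L<T]$. Letting $t\downarrow0$ in (1) shows that $\Pr(L<T)\ge\Pr(L=0)\ge c$.

If $\eta$ is Markov given $X$, then (1) identifies its transition hazards and hence $\mu$ [Andersen et al., 1993]. Our lower bounds hold within Markov models. Our upper bounds do not use the Markov property.

The cumulative hazard of censoring among subjects under observation is

$$\Gamma(t\mid x)=\int_{(0,t]}\frac{\Pr(C\in\mathrm ds\mid X=x)}{\Pr(L<s\le C\mid X=x)},\qquad t<\tau .$$

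## 3 Super learning with delayed entry

A *predictor* is a measurable function $m(t,j,x)\in[0,1]$ of time, state and covariates which is càdlàg in $t$. It equals one in the state cause 1, and zero in the state cause 2 and in transient states at time $\tau$. We write $m_t=m(t,\eta(t),X)$, so that $m_t=Y$ for $t\ge T\wedge\tau$. Step functions are allowed. The predictor may come from a multi-state model or from a method that estimates the risk directly. Its error is

$$\|m-\mu\|^2=E\Big[\sup_{0\le t\le\tau}(m_t-\mu_t)^2\Big]. \tag{2}$$

This bounds the excess Brier score at every prediction time, in the population without truncation or censoring.

The data $\mathcal D_n$ are $n$ independent observations from $P$. We split them into $K$ folds $\mathcal D_n^k$ of size $n/K$, with empirical measures $\mathbb P_n^k$ and complements $\mathcal D_n^{-k}$. A *learner* maps a data set to a predictor. For $a$ in a finite library $\mathcal A$, put

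$$R_n(a)=\frac1K\sum_{k=1}^K\|a(\mathcal D_n^{-k})-\mu\|^2 .$$

The oracle $\tilde a_n$ minimizes $R_n$ over $\mathcal A$. With $\mathbb E$ denoting expectation over the data, a selector $\hat a_n$ satisfies an *oracle inequality with exponent $\gamma$* if

$$\mathbb E[R_n(\hat a_n)]\le C_0\left\{\mathbb E[R_n(\tilde a_n)]+\frac{K\log(1+|\mathcal A|)}{n}\right\}^{\gamma}. \tag{3}$$

## 4 The residual learner

A *weight* is a nondecreasing, right-continuous process $A_t\in[0,1]$, $t\in[L,C]$, with $A_{L-}=0$. We require that $A_t$ is determined by $X$, $L$ and $\eta$ on $[L,t]$, and that $\mathrm dA$ has no mass at or after $T$. Define the residual

$$\xi(m,A)=\int_{[L,C]}(m_t-m_C)\,\mathrm dA_t .$$

It compares the predictions made during follow-up with the last one available. Both $\xi(m,A)$ and $A_C$ are functions of $O$ when $L<T$, and both vanish otherwise. The residual of $\mu$ has mean zero, whatever the distribution of the window.

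For each fold, let $\mathcal W_k$ be a finite set of weights constructed from $\mathcal D_n^{-k}$. The *residual learner* is

$$\hat a_n=\operatorname*{argmin}_{a\in\mathcal A}\frac1K\sum_{k=1}^K\Delta_k(a),\qquad 
\Delta_k(a)=\max_{A\in\mathcal W_k}\Big\{\big|\mathbb P_n^k[\xi(a(\mathcal D_n^{-k}),A)]\big|-\mathbb P_n^k[A_C^2]\Big\}.$$

We use two choices of $\mathcal W_k$. In both, $f=a(\mathcal D_n^{-k})-a'(\mathcal D_n^{-k})$ runs through the differences given by all ordered pairs $(a,a')\in\mathcal A^2$. We write $f^+=\max(f,0)$ and set $\sup\emptyset=0$.

**Without a censoring library.** For a number $p\ge2$, use the weights

$$A_t=\frac{c}{8p}\Big(\sup_{L\le v\le t}f_v^+\Big)^{p-1}. \tag{4}$$

**With a censoring library.** Let $\mathcal B$ be a finite library of learners of $\Gamma$. Each returns a function $\hat\Gamma(t\mid x)$ which is nondecreasing and right-continuous in $t$, with values in $[0,\kappa]$ for a fixed $\kappa$. For $\hat\Gamma=b(\mathcal D_n^{-k})$ put $u_0=0$ and

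$$u_i=\inf\{t:\hat\Gamma(t\mid X)\ge ic/8\}\wedge\tau,\qquad i=1,\dots,I,\quad I=\lfloor8\kappa/c\rfloor+1 .$$

Then $u_I=\tau$. For every $b\in\mathcal B$ and $i\le I$, use the weights

$$A_t=\frac c{16}\,\mathbb 1\{L\le u_{i-1}\}\,\sup\{f_v^+:u_{i-1}\le v<u_i,\ v\le t\}. \tag{5}$$

The censoring learners serve only to divide the time axis, and we never select among them.

## 5 Theoretical results for the residual learner

Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. The first result requires nothing of the window beyond (1).

**Theorem 5.1.** *Let $p=\operatorname{tow}(\lceil1/c\rceil+2)$. The residual learner with the weights (4) satisfies (3) with $\gamma=2/p$ and an absolute constant $C_0$, for every finite state space, every library and every distribution in $\mathcal P_c$.*

*Proof.* See Appendix A. □

If all subjects enter at time zero, the proof works with $p=2/c$; see the remark after Lemma A.4. The next result shows that delayed entry makes the tower unavoidable. It applies to all estimators, including those that return a predictor outside the library, and it counts only their error at time zero.

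**Theorem 5.2.** *Let $c\le1/8$, and let the state space have $N+1$ transient states, where $2\le N\le4\operatorname{tow}(\lfloor1/c\rfloor-8)$. For $n\ge1$, $M\ge2$ and $\delta\ge0$, put*

$$z=\min\Big\{1,\max\Big(\delta,\frac{\lfloor\log_2M\rfloor}{n}\Big)\Big\},\qquad J=\Big\lceil\frac{2\log(8/z)}{N-1}\Big\rceil .$$

*There is a set $\mathcal M$ of at most $M$ predictors with the following property. For every estimator $\hat m$ based on $\mathcal D_n$, there is a distribution in $\mathcal P_c$ under which $X$ is uniform on $[0,1)$, $\eta$ is Markov given $X$, $\min_{m\in\mathcal M}\|m-\mu\|^2\le\delta$, and*

$$\mathbb E\big[E(\hat m_0-\mu_0)^2\big]\ \ge\ \frac{N^{-2J}}{1600}\ \ge\ \frac1{1600N^2}\Big(\frac z8\Big)^{4\log N/(N-1)} .$$

*Proof.* See Appendix B. □

The exponent thus affects both terms in (3). The case $\delta=0$ concerns a library that contains the truth. For $\delta>0$ the bound persists however large the sample is.

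Let $\gamma(c)$ be the supremum of the exponents $\gamma$ for which, on every finite state space, some selector satisfies (3) for all $n$, all libraries and all distributions in $\mathcal P_c$. The selector is given only $\mathcal D_n$, $\mathcal A$ and $c$. The constant may depend on $c$, $K$, $\gamma$ and the state space.

**Corollary 5.3.** *For $c\le1/9$,*

$$\frac2{\operatorname{tow}(\lceil1/c\rceil+2)}\ \le\ \gamma(c)\ \le\ \frac2{\operatorname{tow}(\lfloor1/c\rfloor-9)} .$$

*Proof.* See Appendix B. □

For a finite sample illustration, take $c=1/12$, $M=2$, $\delta=0$ and $N=1+\lceil2\log(8n)\rceil$, so that $J=1$. The condition $N\le4\operatorname{tow}(4)=262144$ holds for all $n\le10^{50000}$. The lower bound is then of order $(\log n)^{-2}$, with $O(\log n)$ states.

We now add the censoring library. For a fixed estimate $\hat\Gamma$, let $\Pi(\hat\Gamma)$ be the $H$-probability of the set of $x$ for which the following condition fails:

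$$\Gamma(t\mid x)-\Gamma(s\mid x)\le\hat\Gamma(t\mid x)-\hat\Gamma(s\mid x)+c/8\qquad\text{for all }0\le s<t<\tau. \tag{6}$$

Put $\Pi_n=\min_{b\in\mathcal B}K^{-1}\sum_k\Pi(b(\mathcal D_n^{-k}))$.

**Theorem 5.4.** *There is a constant $C_1$, depending only on $c$ and $\kappa$, such that the residual learner with the weights (5) satisfies*

$$\mathbb E[R_n(\hat a_n)]\le C_1\left\{\mathbb E[R_n(\tilde a_n)]+\frac{K\log(1+|\mathcal A||\mathcal B|)}{n}+\mathbb E[\Pi_n]\right\}$$

*for every finite state space, all libraries and every distribution in $\mathcal P_c$.*

*Proof.* See Appendix A. □

Condition (6) holds when $\sup_t|\hat\Gamma(t\mid x)-\Gamma(t\mid x)|\le c/16$. A censoring learner with a persistent error of this size therefore contributes nothing to the bound. The condition also holds for $\hat\Gamma(t\mid x)=ht$, with $\kappa=h\tau$, if the censoring hazard rate is known to be at most $h$.

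## 6 Targeted learning

Doubly robust estimators for truncated data are consistent if either the outcome model or the model for the observation process is correct [e.g., Wang et al., 2024]. One may hope that a library which contains a correct outcome model is enough for estimation at rate $n^{-1/2}$. This is not true uniformly.

Consider the marginal risk $\theta=E[Y]$, and suppose that $H$ is known, for instance from a population register. Let $\hat\theta_n$ be the average over folds of $\int\hat a_n(\mathcal D_n^{-k})(0,\eta(0),x)\,H(\mathrm dx)$.

**Corollary 6.1.**

*(i) Fix $K$, $\mathcal A$ and $\mathcal B$, and use the weights (5). If $\mathbb E[R_n(\tilde a_n)]$ and $\mathbb E[\Pi_n]$ are $O(n^{-1})$, then $\mathbb E[(\hat\theta_n-\theta)^2]=O(n^{-1})$.*

*(ii) Let $c$ and $N$ be as in Theorem 5.2. For each $n$ there are two predictors such that every estimator of $\theta$ has mean squared error at least $(400N^2)^{-1}(8n)^{-4\log N/(N-1)}$ under some distribution in $\mathcal P_c$ for which $H$ is uniform and one of the two predictors equals $\mu$.*

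*Proof.* See Appendix B. □

For $c\le1/10$ and $N=16$, the bound in (ii) is at least a constant times $n^{-3/4}$. It applies to one-step and targeted estimators as well as to plug-in estimators.

## 7 Discussion

### 7.1 Relation to existing methods

Super learners for dynamic prediction have been proposed by Tanner et al. [2021], Rizopoulos and Taylor [2024], and van Gerwen et al. [2026]. The last of these uses Kaplan–Meier censoring weights. Westling et al. [2021] and Munch and Gerds [2023] work with libraries for both the outcome and the censoring. Theorems 5.2 and 5.4 give a minimax justification for that design when entry is delayed.

Selection through pairwise tests is an established idea [Birgé, 2006, Baraud, 2011]. Our residual is a weighted sum of temporal differences [Sutton, 1988]. Tournaments based on such residuals are used in reinforcement learning [Xie and Jiang, 2021, Liu et al., 2025, van der Laan et al., 2026]. Xie and Jiang need a strong coverage condition on the transitions, and Liu et al. need a matrix invertibility condition. Lemma A.3 is a form of the pathwise Doob inequality of Acciaio et al. [2013]. The new step in our upper bound is Lemma A.4, which combines such inequalities across different windows.

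Hiding a latent variable in an unknown function of the covariates is a device from Robins and Ritov [1997]. Foster et al. [2022] and Jia et al. [2024] use related devices in offline reinforcement learning. The result of Jia et al. is the closest lower bound we know. It shows that policy evaluation can require a sample size exponential in the number of time steps. In our model, Theorem 5.1 gives a polynomial sample size for any number of time steps, and the difficulty lies in the degree of the polynomial. The new step in our lower bound is the system of decoy windows in Appendix B.

### 7.2 Scope of the lower bound

The distributions in Theorem 5.2 have events on a grid, and their transitions and windows depend irregularly on $X$. The risk process itself is simple, and the library predicts it. Theorem 5.2 says nothing about libraries that also contain an accurate model of every transition hazard.

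The proof uses that the history before entry is not recorded. We have not determined the exponent when this history is available, or for a given small state space. The two heights in Corollary 5.3 differ by up to twelve, and our lower bound on the error is not informative for $c>1/10$.

### 7.3 Implementation

Each learner is fitted once per fold. The criterion requires $|\mathcal A|^3$ residuals per subject with the weights (4), and $|\mathcal A|^3|\mathcal B|I$ with the weights (5). For step function predictors, each residual is a finite sum.

Theorem 5.1 describes a limit and is not a practical recommendation. The constant in Theorem 5.4 grows exponentially with $I$ and has not been optimized. We have not conducted numerical experiments.

## A Guarantees for the residual learner

Throughout, $E$ and $P$ refer to a new subject, with all fitted functions held fixed. The residual $\xi$ is extended linearly in its first argument.

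**Lemma A.1.** *For every predictor $m$ and weight $A$, we have $|\xi(m,A)|\le A_C$ and*

$$|P[\xi(m,A)]|\le\tfrac14P[A_C^2]+\tfrac4c\|m-\mu\|^2 .$$

*Proof.* The first claim holds because $|m_t-m_C|\le1$.

By (1), $\mu$ remains a martingale when $(L,C)$ is added to the information at time zero. In the enlarged filtration, $C$ is a stopping time and $A$, extended by zero before $L$, is adapted. For a bounded martingale and a bounded adapted increasing process, $E\int_{[0,C]}\mu_t\,\mathrm dA_t=E[\mu_CA_C]$ [Jacod and Shiryaev, 2003, Lemma I.3.12; an atom at zero is covered by optional stopping]. Hence $E[\xi(\mu,A)]=0$. Since $A$ vanishes when $T\le L$, also $P[\xi(\mu,A)]=0$.

With $g=\sup_t|m_t-\mu_t|$, we have $|\xi(m-\mu,A)|\le2gA_C\le A_C^2/4+4g^2$. Finally, $P[g^2]\le E[g^2]/c$. □

Write $f^k=\hat a_n(\mathcal D_n^{-k})-\tilde a_n(\mathcal D_n^{-k})$. By the triangle inequality,

$$R_n(\hat a_n)\le2R_n(\tilde a_n)+\frac2K\sum_k\|f^k\|^2. \tag{7}$$

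**Lemma A.2.** *Suppose that $|\mathcal W_k|\le W$ for all $k$. There is a random variable $\varepsilon_n\ge0$ with*

$$\mathbb E[\varepsilon_n]\le\frac8c\,\mathbb E[R_n(\tilde a_n)]+\frac{40K}{n}\big\{1+\log(2(|\mathcal A|+1)W)\big\}$$

*such that, simultaneously for both signs and all choices of $A^k\in\mathcal W_k$,*

$$\frac1K\sum_kE\big[\xi(\pm f^k,A^k)-2(A^k_C)^2\big]\le\varepsilon_n .$$

*Proof.* Condition on $\mathcal D_n^{-k}$ and put $v_A=P[A_C^2]$. Each function $g\in\{A_C^2\}\cup\{\xi(a(\mathcal D_n^{-k}),A):a\in\mathcal A\}$ satisfies $|g|\le1$ and $P[g^2]\le v_A$. By Bernstein's inequality with $u=v_A/4+t$, the probability that $|(\mathbb P_n^k-P)[g]|>u$ is at most

$$2\exp\Big\{-\frac{(n/K)u^2}{2v_A+4u/3}\Big\}\le2e^{-nt/(10K)} .$$

Let $Z_k\ge0$ be the smallest number such that $|(\mathbb P_n^k-P)[g]|\le v_A/4+Z_k$ for all $A\in\mathcal W_k$ and all these $g$. A union bound and integration give

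$$\mathbb E[Z_k]\le\frac{10K}n\big\{1+\log(2(|\mathcal A|+1)W)\big\}.$$

For $m=a(\mathcal D_n^{-k})$ and $A\in\mathcal W_k$, the definition of $Z_k$ and Lemma A.1 yield

$$|P[\xi(m,A)]|-\tfrac32v_A-2Z_k\ \le\ \Delta_k(a)\ \le\ \tfrac4c\|m-\mu\|^2+2Z_k. \tag{8}$$

Apply the left inequality to $\hat a_n$ and Lemma A.1 to $\tilde a_n$. This gives

$$|P[\xi(f^k,A)]|-2v_A\le\Delta_k(\hat a_n)+2Z_k+\tfrac4c\|\tilde a_n(\mathcal D_n^{-k})-\mu\|^2 .$$

Average over $k$, use $\sum_k\Delta_k(\hat a_n)\le\sum_k\Delta_k(\tilde a_n)$, and apply the right inequality in (8). We obtain the claim with $P$ in place of $E$, and with $\varepsilon_n=8R_n(\tilde a_n)/c+4K^{-1}\sum_kZ_k$. Passing from $P$ to $E$ multiplies the left side by $\Pr(L<T)\in(0,1]$. □

**Lemma A.3.** *Let $f$ be a càdlàg path, let $q\ge2$ and $L\le u<u'\le\tau$, and put $s_t=\sup\{f_v^+:u\le v<u',\ v\le t\}$. Then*

$$\int_{[L,C]}(f_t-f_C)\,\mathrm d(s_t^{q-1})\ \ge\ (s_C-f_C)s_C^{q-1}-s_C^q/q .$$

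*Proof.* For $0<y<s_C$, let $\sigma_y=\inf\{v\in[u,u'):f_v>y\}$. Right-continuity gives $f_{\sigma_y}\ge y$. Moreover, $y<s_t$ implies $\sigma_y\le t$, which implies $y\le s_t$. Thus the measure $\mathrm d(s_t^{q-1})$ on $[L,C]$ is the image of $\mathrm d(y^{q-1})$ on $(0,s_C)$ under $y\mapsto\sigma_y$. The integral is therefore at least $\int_0^{s_C}(y-f_C)\,\mathrm d(y^{q-1})$, which equals the right side. □

The next lemma is where the tower enters.

**Lemma A.4.** *Let $f$ be a difference of two predictors and $p=\operatorname{tow}(\lceil1/c\rceil+2)$. Put $s=\sup_{0\le t\le\tau}f_t^+$ and $s_t=\sup_{L\le v\le t}f_v^+$. Then*

$$E\Big[\int_{[L,C]}(f_t-f_C)\,\mathrm d(s_t^{p-1})\ \Big|\ X,\eta\Big]\ \ge\ \frac c{2p}\,s^p .$$

*Proof.* Fix $(X,\eta)$. We may assume $s>0$. Since $f_\tau=0$, Lemma A.3 applies with $[u,u')=[L,\tau)$. It bounds the integral from below by

$$\frac{s^p}p\Big\{w\Big(\frac{s_C}s,\frac{f_C}s\Big)-1\Big\},\qquad w(\alpha,\beta)=1-\alpha^p+p\alpha^{p-1}(\alpha-\beta). \tag{9}$$

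On the set where $\alpha\in[0,1]$ and $\beta\le\alpha$, the function $w$ is nonnegative and nonincreasing in $\beta$. It is also nondecreasing in $\alpha$, because $\partial_\alpha w=p(p-1)\alpha^{p-2}(\alpha-\beta)$.

Let $\nu=\lceil1/c\rceil+1$, $z_1=1$ and $z_{j+1}=z_j+4^{z_j}$. We have $3z_2=15\le\operatorname{tow}(3)$, and $3z_{j+1}\le6\cdot4^{z_j}\le2^{3z_j}$ for $j\ge2$. By induction, $3z_\nu\le\operatorname{tow}(\nu+1)=p$. For $j\le\nu$ put

$$\alpha_j=1-z_j/p,\qquad\omega_j=1-e^{-z_j}.$$

Since $4^{-y}\le1-y\le e^{-y}$ on $[0,1/2]$, we have $4^{-z_j}\le\alpha_j^p\le e^{-z_j}$. For $i\le j$ we also have $z_j-z_i\ge(j-i)4^{z_i}$. Hence

$$w(\alpha_i,\alpha_j)=1-\alpha_i^p+\alpha_i^{p-1}(z_j-z_i)\ \ge\ \omega_i+(j-i)\ \ge\ \sum_{l=i}^j\omega_l. \tag{10}$$

Consider the last passage times $\lambda_j=\sup\{t:f_t>\alpha_js\}$. By right-continuity and $f_\tau=0$, we have $f_t\le\alpha_js$ for all $t\ge\lambda_j$. Therefore $\lambda_j>0$, and $f_t>\alpha_js$ along a sequence of times increasing to $\lambda_j$. It follows that

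$$L<\lambda_j\le C\quad\Longrightarrow\quad s_C>\alpha_js\ \text{ and }\ f_C\le\alpha_js .$$

If $(L,C]$ contains some of these times, let $i$ and $j$ be the smallest and largest of their indices. Then $w(s_C/s,f_C/s)\ge w(\alpha_i,\alpha_j)$. Together with (10) and $w\ge0$, this shows that in all cases

$$w(s_C/s,f_C/s)\ge\sum_{l=1}^\nu\omega_l\,\mathbb 1\{L<\lambda_l\le C\}.$$

Each $\lambda_l$ is a function of $(X,\eta)$, so by (1) each indicator has conditional mean at least $c$. Finally, $\sum_le^{-z_l}<1/2$, so $c\sum_l\omega_l-1\ge c(\nu-1/2)-1\ge c/2$. Insert this in (9). □

*Remark.* If $L=0$ almost surely, Lemma A.3 bounds the integral from below by $s^p(\mathbb 1\{C=\tau\}-1/p)$. The conclusion of Lemma A.4 then holds with $p=2/c$.

*Proof of Theorem 5.1.* Let $A$ be the weight (4) built from $f$. Since $s\le1$ and $2p-2\ge p$, Lemma A.4 gives

$$E[\xi(f,A)-2A_C^2]\ge\Big(\frac{c^2}{16p^2}-\frac{c^2}{32p^2}\Big)E[s^p]=\frac{c^2}{32p^2}E[s^p].$$

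Apply this to $f^k$ and $-f^k$, and use Lemma A.2 with $W=|\mathcal A|^2$. We get

$$\frac1K\sum_kE\Big[\sup_t|f_t^k|^p\Big]\le\frac{64p^2}{c^2}\,\varepsilon_n .$$

Let $\zeta$ denote the expression in braces in (3). As $1/c\le p$, the right side has expectation at most $C_2p^5\zeta$, where $C_2$ is absolute. Jensen's inequality gives

$$\mathbb E\Big[\frac1K\sum_k\|f^k\|^2\Big]\le(C_2p^5)^{2/p}\zeta^{2/p}.$$

The factor $(C_2p^5)^{2/p}$ is bounded over $p\ge2$. Also, $\mathbb E[R_n(\tilde a_n)]\le\min(1,\zeta)\le\zeta^{2/p}$. The theorem follows from (7). □

*Proof of Theorem 5.4.* Fix a difference $f$ of two predictors, an estimate $\hat\Gamma$, and $i\le I$. Let $A$ be the weight (5), and put

$$s=\sup_{u_{i-1}\le t<u_i}f_t^+,\qquad r_i=\sup_{u_i\le t\le\tau}|f_t| .$$

Suppose that $L\le u_{i-1}<u_i$. If $C\le u_{i-1}$, then $\xi(f,A)=0$. Otherwise Lemma A.3 with $q=2$ gives

$$\frac{16}c\,\xi(f,A)\ge\begin{cases}-s^2/2,&u_{i-1}<C<u_i,\\ s^2/2-r_is,&C\ge u_i.\end{cases}$$

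Letting $t\downarrow u_{i-1}$ in (1) gives $\Pr(L\le u_{i-1}<C\mid X)\ge c$. On $[u_{i-1},u_i)$ the function $\hat\Gamma$ increases by at most $c/8$. If (6) holds at $X$, we therefore have

$$\Pr(u_{i-1}<C<u_i\mid X)\le\Gamma(u_i-\mid X)-\Gamma(u_{i-1}\mid X)\le c/4 .$$

In that case

$$\frac{16}cE[\xi(f,A)\mid X,\eta]\ge\frac c4s^2-r_is .$$

This bound is trivial if $u_{i-1}=u_i$. If (6) fails at $X$, it holds after subtracting one from the right side. Now use $(16/c)\,2A_C^2\le cs^2/8$ and $r_is\le cs^2/16+4r_i^2/c$ to obtain

$$E[s^2]\le\frac{64}{c^2}E[r_i^2]+\frac{16}c\Pi(\hat\Gamma)+\frac{256}{c^2}E[\xi(f,A)-2A_C^2]. \tag{11}$$

Take the learner $b$ that attains $\Pi_n$. Let $e_i$ be the average over folds of $E[r_i^2]$, for $f=f^k$ and $\hat\Gamma=b(\mathcal D_n^{-k})$. Apply (11) to $f^k$ and $-f^k$, and use Lemma A.2 with $W=|\mathcal A|^2|\mathcal B|I$. This gives

$$e_{i-1}\le\Big(1+\frac{128}{c^2}\Big)e_i+\frac{32}c\Pi_n+\frac{512}{c^2}\varepsilon_n .$$

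We have $e_I=0$ and $e_0=K^{-1}\sum_k\|f^k\|^2$. Iterate $I$ times, take expectations, and use (7). □

## B The lower bound

We first construct two distributions, indexed by a sign, in which each subject follows a latent itinerary. The two distributions differ only by an exchange of the causes. We choose the windows so that this exchange is almost invisible. At the end we make the itinerary a function of $X$.

Let $N$, $z$ and $J$ be as in Theorem 5.2. Put $\nu=\lfloor1/c\rfloor-6$ and $Q=\lceil8\nu/z\rceil$. Define the depths

$$d_1=1,\qquad d_2=2,\qquad d_j=4\operatorname{tow}(j-3)\quad(j\ge3).$$

The assumption on $N$ says that $N\le d_{\nu+1}$. We shall use that

$$\sum_{j\ge1}(3/5)^{d_j-1}(d_{j+1}-d_j)<10/3. \tag{12}$$

Indeed, the depths begin $1,2,4,8,16,64$, and the first five terms sum to less than $3.32$. For $j\ge6$ we have $d_{j+1}=4\cdot2^{d_j/4}$. The $j$th term is then at most $7(0.72)^{d_j}$, and these terms sum to less than $10^{-6}$.

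**Time and predictors.** The transient states are the *levels* $0,\dots,N$, and $\eta(0)=1$. Transitions occur only at finitely many times in $(0,\tau]$, called *slots*. These are arranged in $J$ successive *stages*. Each stage consists of $Q+\nu$ successive *rounds*, and each round has slots numbered $1,\dots,N-1$. There is one reset slot between consecutive stages, and a final slot at $\tau$. The time *just before* a slot is the midpoint between it and the preceding slot, or time zero if there is none.

During stage $e$, which for $e>1$ begins at the reset slot, level $\ell$ has the value

$$\pi_\ell=\tfrac12+\ell h_e\in[\tfrac12,\tfrac35],\qquad h_e=N^{e-1-J}/10 .$$

We suppress $e$ in the notation. Level $N$ of one stage has the same value as level 1 of the next. For $t<\tau$, the predictors $m^+$ and $m^-$ equal $\pi_\ell$ and $1-\pi_\ell$, respectively, at level $\ell$.

**Itineraries.** For each stage, define probabilities $b_1,\dots,b_N$, with tail sums $B_\ell=\sum_{y\ge\ell}b_y$, by $B_1=1$ and

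$$\frac{b_\ell}{B_{\ell+1}}=\frac{1-\pi_{\ell-1}}{\pi_{\ell+1}},\qquad1\le\ell<N. \tag{13}$$

The right side is at least $2/3$ and decreases in $\ell$. Thus $B_{\ell+1}\le(3/5)B_\ell$, and $b_\ell/B_\ell$ decreases over $\ell<N$. Consequently,

$$b_N\le(3/5)^{N-1},\qquad b_{\ell+1}\le(3/5)b_\ell\quad(\ell\le N-2). \tag{14}$$

An itinerary that begins a stage at level 1 draws a round $r$ uniformly from $\{1,\dots,Q\}$ and, independently, a peak $y$ with probability $b_y$. It waits until round $r$. In that round it climbs from $\ell$ to $\ell+1$ at slot $\ell$, for $\ell=1,\dots,y-1$. It then continues as follows.

- If $y=N$, it stays at level $N$ until the next reset slot, where it moves to level 1. In the last stage it stays until $\tau$.
- If $y<N$, it moves to level $y-1$ at slot $y$ of round $r$. Then, for $j=1,\dots,\nu$, provided that $\ell=y-d_j\ge1$, it moves from $\ell$ to $(y-d_{j+1})^+$ at slot $\ell$ of round $r+j$. We call the moves in rounds after $r$ *late descents*. Since $N\le d_{\nu+1}$, the itinerary reaches level 0 within the stage, and it stays there.

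An itinerary is *exceptional* if all $J$ of its peaks equal $N$, or if it descends after drawing $r>Q-\nu$. By (14) and $(3/5)^2<e^{-1}$, the probability of this is at most

$$(3/5)^{(N-1)J}+\nu/Q\le z/4. \tag{15}$$

**Events.** A subject follows the itinerary until absorption. Under the sign $+$, at a planned move from value $\pi$ to value $\pi'$, the subject is instead absorbed by

$$\text{cause 2 with probability }\frac{\pi'-\pi}{\pi'}\ \text{ if }\pi'>\pi,\qquad\text{cause 1 with probability }\frac{\pi-\pi'}{1-\pi'}\ \text{ if }\pi'<\pi. \tag{16}$$

A subject who reaches $\tau$ with value $\pi$ is absorbed by cause 1 with probability $\pi$, and by cause 2 otherwise. Under the sign $-$, the causes are exchanged.

Given the itinerary, the process is Markov. By (16), $m^\pm$ is a martingale under the sign $\pm$, so $\mu=m^\pm$. Along any itinerary the value first increases and then decreases, and the survival probabilities in (16) telescope. Thus the probability of not being absorbed before $\tau$ is at least $\frac{1/2}{3/5}\cdot\frac{2/5}{1/2}=\frac23$. In particular, $\Pr(L<T)\ge2/3$.

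**Windows.** Given the itinerary, the window is drawn independently of the events and the sign, from the following list.

1. Cut $[0,\tau]$ just before each late descent. This gives at most $\nu+1$ *main windows*, each of which receives probability $c$. They ensure the coverage condition in (1).
2. Suppose that the itinerary has peak $\ell+1\in\{2,\dots,N-1\}$ in round $r$ of stage $e$. Its *decoy window* runs from just before slot $\ell$ of that round until just before the next slot. It contains only the last upward move, and it receives probability $\sigma_{e,r,\ell}$.
3. The remaining probability goes to the window from zero until just before the first slot.

This is a probability distribution if every $\sigma_{e,r,\ell}\le5c$, because $(\nu+6)c\le1$.

A *record* is the observation $O$ without $X$. Let $P^\pm$ be the distribution of the record given $L<T$, when the itinerary is random. An event is *unbalanced* if it occurs in a round $r>Q$, or at time $\tau$ from level $N$. Only exceptional itineraries can produce unbalanced events.

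**Lemma B.1.** *The probabilities $\sigma_{e,r,\ell}\in[0,5c]$ can be chosen so that $P^+$ and $P^-$ agree on every record that does not end in an unbalanced event.*

*Proof.* The sign affects only the cause. In particular, it does not affect $\Pr(L<T)$ or the probability of a record without an event. It suffices to show that, under the sign $+$, each remaining record has the same probability with either cause. A record that ends in an event reveals neither the planned move nor $C$. There are three cases.

*An event at $\tau$ from level 0.* The causes are equally likely, since $\pi_0=1/2$.

*An event before $\tau$, with $L=0$.* The window is the first main window, which contains no late descent. So the event occurs at some slot $\ell$ of the round drawn in the current stage $e$. Fix the draws of the earlier stages. The compatible peaks are those with $y\ge\ell$, and they all give the same probability to the window and to survival until this slot. Peaks $y>\ell$ contribute to cause 2 in proportion to $B_{\ell+1}h_e/\pi_{\ell+1}$. The peak $y=\ell$ contributes to cause 1 in proportion to $b_\ell h_e/(1-\pi_{\ell-1})$. These are equal by (13).

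*An event before $\tau$, with $L>0$.* The window is a later main window or a decoy. It contains exactly one planned move, which is at its first slot. Let this be slot $\ell$ of round $r\le Q$ in stage $e$. For both kinds of window, the record shows entry at level $\ell$ just before the slot, followed by the event.

Let $\rho$ be the probability that an itinerary begins stage $e$ at level 1. Cause 2 arises only from decoys, with probability

$$\frac\rho Q\,b_{\ell+1}\,\sigma_{e,r,\ell}\,S_0\,\frac{h_e}{\pi_{\ell+1}}, \tag{17}$$

where $S_0$ is the probability of surviving the climb to level $\ell$ of stage $e$. Cause 1 arises only from late descents, with probability

$$\frac\rho Q\sum_jb_{\ell+d_j}\,c\,S_j\,q_j. \tag{18}$$

The sum is over $j\le\min(\nu,r-1)$ with $\ell+d_j<N$. Here $S_j$ is the probability of surviving until the $j$th late descent from the peak $\ell+d_j$, and $q_j$ is the probability of an event at that descent.

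If $\ell=N-1$, there is no decoy and the sum is empty. Otherwise, define $\sigma_{e,r,\ell}$ by equating (17) and (18). We have $S_j\le S_0$, because these itineraries climbed through level $\ell$. By (16), $q_j\le\frac52(d_{j+1}-d_j)h_e$, while $h_e/\pi_{\ell+1}\ge\frac53h_e$. Hence (14) and (12) give

$$\sigma_{e,r,\ell}\le\frac32\,c\sum_{j\ge1}(3/5)^{d_j-1}(d_{j+1}-d_j)\le5c. \qquad\square$$

We call this the *exact version* of the construction. By Lemma B.1, (15) and $\Pr(L<T)\ge2/3$, the total variation distance satisfies

$$\operatorname{TV}(P^+,P^-)\le3z/8. \tag{19}$$

In the *perturbed version*, the cause of each unbalanced event is decided by a fair coin. Then $P^+=P^-$. The process is still Markov given the itinerary, and $\mu=m^\pm$ for every itinerary that is not exceptional.

*Proof of Theorem 5.2.* Let $V=\lfloor\log_2M\rfloor$. Use the exact version if $V/n\ge\delta$, and the perturbed version otherwise.

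Divide $[0,1)$ into $V$ equal strata, and each stratum into $4n^2$ equal cells. A uniform $X$ then corresponds to three independent uniform variables: its stratum $G$, its cell $D$ within the stratum, and its relative position $U\in[0,1)$ within the cell. Let $\Phi$ map a uniform variable to a random itinerary with the distribution above.

For $\epsilon\in\{+,-\}^V$ and $\omega\in[0,1)^{4n^2}$, give a subject the sign $\epsilon_G$ and the itinerary $\Phi(U')$, where $U'=U+\omega_D\bmod1$. For every $(\epsilon,\omega)$ this defines a distribution in $\mathcal P_c$ under which $\eta$ is Markov given $X$. In each cell, the itinerary has exactly the prescribed distribution.

Let $\mathcal M$ consist of the $2^V$ predictors that equal $m^+$ or $m^-$ on each stratum. In the exact version, $\mu\in\mathcal M$. In the perturbed version, some member of $\mathcal M$ has error at most $z/4\le\delta$, by (15).

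Give $(\epsilon,\omega)$ the uniform prior. Conditionally on $L<T$, the variables $G$ and $D$ remain uniform, and $D$ is independent of $(G,U',\text{record})$. The joint distribution of these variables does not depend on $\omega$. With probability at least $7/8$, the $n$ sampled subjects have distinct values of $D$. On this event, after averaging over $\omega$, their positions $U=U'-\omega_D\bmod 1$ are independent uniform variables, independent of the strata, cells and records.

Consider two sign vectors that differ in one coordinate. By the preceding paragraph, the corresponding distributions of $\mathcal D_n$, averaged over $\omega$, have total variation distance at most

$$\frac18+\frac nV\operatorname{TV}(P^+,P^-)\le\frac12. \tag{20}$$

In the exact version this uses (19) and $z\le V/n$. In the perturbed version the second term is zero. As in Assouad's method [Tsybakov, 2009], it follows that every estimator of a coordinate $\epsilon_g$ is wrong with prior probability at least $(1-1/2)/2=1/4$.

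Given $\hat m$, set $\hat\epsilon_g=+$ if $\hat m_0\ge1/2$ on at least half of stratum $g$, and $\hat\epsilon_g=-$ otherwise. By (15), $\mu_0=1/2+\epsilon_gh_1$ on at least three quarters of the stratum. If $\hat\epsilon_g\ne\epsilon_g$, then $|\hat m_0-\mu_0|\ge h_1$ on at least a quarter of it. The prior mean of $\mathbb E[E(\hat m_0-\mu_0)^2]$ is therefore at least

$$h_1^2/16=N^{-2J}/1600,$$

and some $(\epsilon,\omega)$ gives at least this value. The second inequality of the theorem follows from $J\le1+2\log(8/z)/(N-1)$. □

*Proof of Corollary 5.3.* The first inequality follows from Theorem 5.1. For the second, put $t=\operatorname{tow}(\lfloor1/c\rfloor-9)$ and $N=4\cdot2^t$. Apply Theorem 5.2 with $M=2$ and $\delta=0$, and regard the two predictors as learners that ignore the data. The oracle error is zero, so (3) would give an error of order $n^{-\gamma}$. Letting $n\to\infty$ shows that

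$$\gamma(c)\le\frac{4\log N}{N-1}=\frac{4(t+2)\log2}{4\cdot2^t-1}\le\frac2t .$$

The last inequality holds for all integers $t\ge1$. □

*Proof of Corollary 6.1.* Jensen's inequality gives $(\hat\theta_n-\theta)^2\le R_n(\hat a_n)$, so (i) follows from Theorem 5.4. For (ii), use the exact version with $V=1$ and $z=1/n$. Then $\theta=1/2\pm h_1$. By (20), any estimator lies on the wrong side of $1/2$, or at $1/2$, with prior probability at least $1/4$. Its mean squared error is thus at least $h_1^2/4=N^{-2J}/400$ for some $(\epsilon,\omega)$. The bound on $J$ completes the proof. □

## References

B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *The Annals of Applied Probability*, 23(4):1494–1505, 2013.

P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

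Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*, 151:353–401, 2011.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42(3):273–325, 2006.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *Conference on Learning Theory*, 2022.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

S. Keles, M. van der Laan, and S. Dudoit. Asymptotically optimal model selection method with right censored outcomes. *Bernoulli*, 10(6):1011–1037, 2004.

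P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021, 2025.

A. Munch and T. A. Gerds. The state learner – a super learner for right-censored data. Manuscript, November 2023. Later version: arXiv:2405.17259.

D. Rizopoulos and J. M. G. Taylor. Optimizing dynamic predictions from joint models using super learning. *Statistics in Medicine*, 43, 2024.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

K. T. Tanner, L. D. Sharples, R. M. Daniel, and R. H. Keogh. Dynamic survival prediction combining landmarking with a machine learning ensemble: Methodology and empirical comparison. *Journal of the Royal Statistical Society, Series A*, 184(1):3–30, 2021.

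A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

M. J. van der Laan, E. C. Polley, and A. E. Hubbard. Super learner. *Statistical Applications in Genetics and Molecular Biology*, 6(1), 2007.

A. W. van der Vaart, S. Dudoit, and M. J. van der Laan. Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, 24(3):351–371, 2006.

N. van Gerwen, S. Willemsen, B. E. Hansen, et al. Ensemble machine learning and statistical procedures for dynamic predictions of time-to-event outcomes. arXiv:2602.19761, 2026.

Y. Wang, A. Ying, and R. Xu. Doubly robust estimation under covariate-induced dependent left truncation. *Biometrika*, 111(3), 2024.

T. Westling, A. Luedtke, P. Gilbert, and M. Carone. Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602, 2021.

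T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *International Conference on Machine Learning*, 2021.
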